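\documentclass[10pt,aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Fidelity one half is a sharp threshold for efficient local characterization of GHZ noise in total variation distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell sampling lets the nodes of a network estimate the graph-basis diagonal of a noisy $n$-qubit graph state whose fidelity exceeds $1/2$.
We show that, in total variation distance and for the complete graph (a GHZ state), this threshold also binds every efficient protocol based on local operations and classical communication.
For every $F<1/2$ we construct two states of fidelity at least $F$, with diagonals at distance $1-2F$, that such a protocol cannot distinguish without $2^{\Omega(n)}$ elementary quantum operations, even with unlimited quantum memory and classical computation.
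If the local operations are arbitrary but act on at most $n/2$ copies at a time, then $2^{\Omega(n)}$ copies are needed.
The distance $1-2F$ is exact for $2/5<F<1/2$: at any larger fixed distance, a constant number of Bell samples suffices on every graph.
At fidelity at least $1/2$, we further show that the probability of an arbitrary set of error patterns can be estimated from a number of Bell samples independent of $n$.
At small fixed accuracy, local measurements on single copies need $\Theta(2^n)$ copies for this task in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

A quantum network that distributes graph states~\cite{Hein04} must also be able to diagnose them.
The natural object to estimate is the diagonal $\mathbf a$ of the delivered state in the graph basis, which is the probability distribution of its error patterns.
Measuring in that basis requires entangling gates between nodes.
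The nodes must instead rely on local operations and classical communication (LOCC), possibly applied to several copies together.

A single entry of $\mathbf a$ is easily obtained by direct fidelity estimation~\cite{Flammia11,daSilva11}.
For the whole vector, Wang \emph{et al.}~\cite{Wang25} introduced Bell Sampling for Quantum Networks (BSQN), which builds on two-copy Bell measurements~\cite{Montanaro17,Huang21}.
It reaches $\ell_2$ error $\varepsilon$ with $\mathcal O(n/\varepsilon^4)$ copies when the fidelity exceeds $1/2$.
Moreno, Elkouss and Soeda~\cite{Moreno26} sharpened the analysis for fidelity above $1/2$ by a fixed margin.
They obtained the optimal rates $\Theta(1/\varepsilon^2)$ in $\ell_2$ and $\Theta(d/\varepsilon^2)$ in $\ell_1$, where $d$ is the size of the support of $\mathbf a$.
They also asked what can be done at fidelity $1/2$ and below.

In both works the fidelity promise supplies the signs that Bell sampling loses.
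One might therefore expect a better local protocol to do without it.
For example, Bell sampling confuses the two-point distributions $(F,1-F)$ and $(1-F,F)$, but repeated measurement of one stabilizer separates them.
The general sign-recovery procedure of Ref.~\cite{Huang21} does not settle the matter, because it acts coherently across nodes.

Limitations of all local protocols are the subject of data hiding~\cite{Terhal01,Eggeling02,Lancien13}.
The original hiding states are Bell diagonal, but their fidelity with every basis state is exponentially small.
Bounds for many copies~\cite{Matthews09,Cheng23} commonly relax LOCC to measurements with positive partial transpose.
Li, Wang and Zheng~\cite{Li26} recently found orthonormal bases of $n$ qubits that require $\Omega(\sqrt n)$ copies under collective separable measurements.
These results do not determine how much noise can be hidden next to a target state of constant fidelity, where other copies may serve as an entanglement resource.

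In this work we determine that amount near the threshold.
We measure error in total variation distance, which controls the probability $\mathbf a(A)$ of every set $A$ of error patterns.
A typical such set consists of the patterns on which a given decoder fails.
For states of fidelity at least $F$, we prove the following.
\begin{enumerate}
\item For fixed $F>2/5$ and on every graph, a constant number of Bell samples distinguishes two diagonals at any fixed positive distance greater than $1-2F$ (Theorem~\ref{thm:select}). For $F\ge1/2$, a constant number also estimates any given $\mathbf a(A)$ to fixed accuracy (Theorem~\ref{thm:event}).
\item For $F<1/2$ and the complete graph, there are two states at distance exactly $1-2F$ that LOCC cannot distinguish with fewer than $1.15^n$ elementary quantum operations, for large $n$. Arbitrary separable measurements on at most $n/2$ copies at a time need $1.02^n$ copies (Theorem~\ref{thm:hide}). For the latter measurements, the linear dependence on $d$ in Ref.~\cite{Moreno26} also fails (Theorem~\ref{thm:learn}).
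\item For fixed $F<1$ and small $\varepsilon$, estimating $\mathbf a(A)$ by separable measurements on single copies takes $\Theta(2^n/\varepsilon^2)$ copies in the worst case (Theorem~\ref{thm:single}).
\end{enumerate}
Our lower bounds concern total variation and sums of many entries. They make no claim about $\ell_2$ estimation at fixed accuracy.

Section~\ref{sec:prelim} fixes notation and defines the protocols.
Section~\ref{sec:above} gives the upper bounds, Section~\ref{sec:below} the hiding construction, and Section~\ref{sec:single} the single-copy bound.
Section~\ref{sec:summary} lists what remains open.
The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph states}

Let $G$ be a graph on $n$ vertices, with one network node per vertex.
The graph state $\ket{\Phi_0}$ is the common $+1$ eigenvector of the operators $S_v=X_v\prod_{u\sim v}Z_u$.
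The graph basis consists of the vectors $\ket{\Phi_b}=\bigotimes_v Z^{b_v}\ket{\Phi_0}$ for $b\in\mathbb F_2^n$, and $S_v\ket{\Phi_b}=(-1)^{b_v}\ket{\Phi_b}$.

The \emph{diagonal} of a state $\rho$ is the probability vector $\mathbf a$ with entries $a_b=\mel{\Phi_b}{\rho}{\Phi_b}$. Its \emph{fidelity} is $a_0$.
We write $\mathbf a(A)=\sum_{b\in A}a_b$ and $\TV(\mathbf a,\mathbf a')=\frac12\|\mathbf a-\mathbf a'\|_1$.
Convolution on $\mathbb F_2^n$ is denoted by $*$.
Its unit is the point mass $\mathbf e_0$, and $\|\mathbf u*\mathbf v\|_1\le\|\mathbf u\|_1\|\mathbf v\|_1$.

\subsection{Bell sampling}

Given $\rho\otimes\rho$, each node measures $X\otimes X$ and $Z\otimes Z$ on its two qubits.
Products of the outcomes give the eigenvalue $(-1)^{c_v}$ of each $S_v\otimes S_v$.
We call $c\in\mathbb F_2^n$ a \emph{Bell sample}.
The following is the Fourier-transformed form of the identity that underlies BSQN~\cite{Wang25}.

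\begin{lemma}\label{lem:bell}
For every state $\rho$, a Bell sample has distribution $\mathbf a*\mathbf a$.
\end{lemma}
\begin{proof}
The joint eigenspace labelled by $c$ has the orthonormal basis $\{\ket{\Phi_b}\otimes\ket{\Phi_{b+c}}\}_b$. Its probability is therefore $\sum_b a_ba_{b+c}$.
\end{proof}

\subsection{Local protocols}

An operator on $N$ copies is a \emph{product operator} if it equals $\bigotimes_{i=1}^nE_i$, where $E_i\ge0$ acts on the $N$ qubits of node $i$.
A measurement is \emph{separable} if each of its effects is a sum of product operators.
Every LOCC measurement is separable.
Measurements are taken to have finitely many outcomes.

\begin{definition}[Circuit protocol]
A randomized classical controller adaptively chooses at most $T$ operations. Each operation either distributes a fresh copy, initializes an ancilla qubit at a node, applies an arbitrary unitary to at most two qubits of one node, or measures a qubit. At most $N\le T$ copies are distributed. Quantum memory, classical communication and classical computation are unlimited.
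\end{definition}

\begin{definition}[$k$-copy protocol]
In each of $R$ rounds, an arbitrary separable measurement is applied to $k$ fresh copies. It may depend on all earlier outcomes. Only classical information is kept between rounds. The number of copies is $N=kR$.
\end{definition}

Taking $m$ Bell samples is a $2$-copy protocol, and also a circuit protocol with $\mathcal O(nm)$ operations.
The \emph{advantage} of a protocol on two states is the total variation distance between its two output distributions.
The protocol may depend on the two states in any way.
Identifying each of them with probability $2/3$ requires advantage at least $1/3$.

\section{Characterization in total variation distance}\label{sec:above}

\subsection{Stability of the diagonal}

By Lemma~\ref{lem:bell}, recovering $\mathbf a$ means taking a square root with respect to convolution.
The next lemma shows that this is stable in $\ell_1$, with no dependence on $n$.
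For $F>2/5$ put
\begin{equation}
c_F=\min\Big\{1,\frac{5F-2}{3F-1}\Big\}>0 .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $F>2/5$, and let $\mathbf a,\mathbf a'$ be probability vectors with $a_0,a'_0\ge F$. If $t=\TV(\mathbf a,\mathbf a')\ge1-2F$, then
\begin{equation}
\TV(\mathbf a*\mathbf a,\mathbf a'*\mathbf a')\ge c_F\,t\,(t+2F-1).
\end{equation}
\end{lemma}

At $F=1/2$ the right-hand side is $t^2$.
Stability thus survives at the threshold itself, where stabilizer expectation values may vanish.
Combining the lemma with minimum-distance estimation~\cite{Yatracos85} gives our first theorem.

\begin{theorem}\label{thm:select}
Let $G$ be any graph, $F>2/5$ and $\max\{0,1-2F\}<\varepsilon\le1$. Suppose that the diagonal of $\rho$ belongs to a known list of $M$ probability vectors, each with fidelity at least $F$. Then
\begin{equation}
\mathcal O\!\left(\frac{\log M+\log(2/\delta)}{c_F^2\,\varepsilon^2(\varepsilon+2F-1)^2}\right)
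\end{equation}
Bell samples suffice to find $\hat{\mathbf a}$ with $\TV(\hat{\mathbf a},\mathbf a)<\varepsilon$, with probability at least $1-\delta$. If only $a_0\ge F$ is known, the same holds with $\log M$ replaced by $2^n$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:stab}.

\subsection{Probabilities of sets of errors}

Theorem~3 of Ref.~\cite{Wang25} estimates one entry of $\mathbf a$ at a cost independent of $n$.
We extend this to the sum of an arbitrary set of entries.

\begin{theorem}\label{thm:event}
For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. For every graph, every set $A\subseteq\mathbb F_2^n$ and every state with $a_0\ge1/2$, the probability $\mathbf a(A)$ can be estimated to within $\varepsilon$, with probability at least $1-\delta$, from $C(\varepsilon)\log(2/\delta)$ Bell samples. The post-processing uses $\mathcal O(1)$ additions in $\mathbb F_2^n$ and membership tests for $A$ per sample.
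\end{theorem}

The proof, in Appendix~\ref{app:event}, finds a single polynomial $P$ for which $P(\mathbf a*\mathbf a)$ is close to $\mathbf a$ in $\ell_1$, for all admissible $\mathbf a$ and all $n$.
Powers of $\mathbf a*\mathbf a$ are then sampled by adding Bell samples.
No Walsh--Hadamard transform is needed.
We do not give an explicit bound on $C(\varepsilon)$.

\section{Hidden noise below fidelity one half}\label{sec:below}

\subsection{The states}

Let $G$ be the complete graph or the star.
Single-qubit Clifford unitaries map $\ket{\Phi_0}$ to the GHZ state~\cite{Hein04}, and hence the graph basis to the GHZ basis.
They preserve product operators, so we work in the GHZ basis.

Let $\mathcal Y$ be the set of the $2^{n-1}$ pairs $y=\{x,\bar x\}$ of complementary $n$-bit strings.
For $s=\pm1$, let $\Psi_{y,s}$ be the projector onto $(\ket x+s\ket{\bar x})/\sqrt2$.
The target state is $\Psi_{y_0,+}$, where $y_0=\{0^n,1^n\}$.
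For a function $f:\mathcal Y\to\{\pm1\}$ define
\begin{equation}
O_f=\sum_{x}f(\{x,\bar x\})\ketbra{x}{\bar x},\qquad
\omega_f=\frac1{|\mathcal Y|}\sum_{y}\Psi_{y,f(y)}=\frac{I+O_f}{2^n}.
\end{equation}
Our two states are
\begin{equation}\label{eq:states}
\rho_\pm=F\big(\ketbra{0^n}+\ketbra{1^n}\big)+(1-2F)\,\omega_{\pm f}.
\end{equation}
The first term equals $F(\Psi_{y_0,+}+\Psi_{y_0,-})$, so both states are graph diagonal with fidelity at least $F$.
The states $\omega_f$ and $\omega_{-f}$ are orthogonal.
With $A_f=\{(y,f(y)):y\in\mathcal Y\}$, the diagonals $\mathbf a^\pm$ therefore satisfy
\begin{equation}\label{eq:gap}
\TV(\mathbf a^+,\mathbf a^-)=1-2F,\qquad \mathbf a^+(A_f)=1-F,\qquad \mathbf a^-(A_f)=F .
\end{equation}
The threshold enters through the first term of Eq.~\eqref{eq:states}, which supplies fidelity up to $1/2$ without any entanglement.

\subsection{The lower bound}

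Throughout, $\alpha=3\sqrt3/8\approx0.6495$.

\begin{theorem}\label{thm:hide}
There is an absolute constant $C$ such that, for every $n\ge2$, all but a fraction $4\cdot5^{-n}$ of the functions $f$ have the following properties for every $F\in[0,1/2)$.
\begin{enumerate}
\item[(a)] Every circuit protocol with $N$ copies and $T$ operations has advantage at most $CN\sqrt{nT\alpha^n}$ on $\rho_\pm$.
\item[(b)] Every $k$-copy protocol with $N$ copies has advantage at most $Cn\sqrt{2^kN^3\alpha^n}$ on $\rho_\pm$.
\end{enumerate}
\end{theorem}

The numbers $1.15^3\alpha$, $1.02^3\sqrt2\,\alpha$ and $2^{0.6}\alpha$ are all less than one.
For large $n$, advantage $1/3$ therefore requires
\begin{itemize}
\item $T\ge1.15^n$ operations for a circuit protocol;
\item $N\ge1.02^n$ copies for a $k$-copy protocol with $k\le n/2$;
\item $N\ge0.6\,n$ copies for a separable measurement with no restriction at all (take $k=N$).
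\end{itemize}
By Eq.~\eqref{eq:gap}, the same costs apply to estimating $\mathbf a(A_f)$ with error below $1/2-F$.
Hence no LOCC protocol extends Theorem~\ref{thm:event} to any $F<1/2$.
Likewise, for $2/5<F<1/2$, no LOCC protocol identifies the state from a list of two at distance $1-2F$ with a constant number of copies on every graph, although Theorem~\ref{thm:select} does so at every larger distance.

Part (a) does not come from the difficulty of computing $f$, which the controller evaluates for free.
With gates between nodes, $\mathcal O(n/(1-2F)^2)$ operations would suffice to measure in the GHZ basis and test membership in $A_f$.
Nor can the theorem be proved by the partial-transpose relaxation.
Every partial transpose of $O_f$ is of the form $O_{f'}$.
The measurement $\{(I\pm O_f)/2\}$ thus has positive partial transpose across every cut, and it distinguishes $\omega_{\pm f}$ perfectly.

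The proof, in Appendix~\ref{app:hide}, has three steps.
We first show that product operators barely detect the coherences of a sparse set of pairs $y$, even over exponentially many copies.
This step uses the multiplicativity of product overlaps of nonnegative tensors, an idea from Ref.~\cite{Zhu10}.
We then deduce a strong tail bound over random $f$ for each product operator, by conditioning on a few values of $f$ at a time.
This follows the presampling and moment methods used for random oracles with advice~\cite{Unruh07,Coretti18,Impagliazzo10,Chung20}.
Finally, we take a union bound over all effects that a protocol could produce.

\subsection{Learning the whole diagonal}

For $F\ge1/2$, Theorem~\ref{thm:select} learns all of $\mathbf a$ to fixed accuracy from $\mathcal O(2^n)$ Bell samples.
For fixed $F>1/2$ this was shown in Ref.~\cite{Moreno26}.
Below the threshold, the exponent must increase.

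\begin{theorem}\label{thm:learn}
Fix $F\in[0,1/2)$ and $0<\varepsilon<(1-2F)/8$. Let $G$ be the complete graph or the star, with $n$ sufficiently large. Suppose that a $k$-copy protocol with $k\le n/2$ learns every diagonal of fidelity at least $F$ to total variation distance $\varepsilon$, with probability at least $2/3$. Then it uses at least $2.08^n$ copies.
\end{theorem}

The proof is in Appendix~\ref{app:learn}.

\section{Single-copy measurements}\label{sec:single}

Reference~\cite{Wang25} compares BSQN with direct estimation, which measures all $2^n$ stabilizers on single copies.
For probabilities of sets of errors, the factor $2^n$ is necessary for every local single-copy strategy, even at high fidelity.

\begin{theorem}\label{thm:single}
Let $n\ge4$, $F\in[0,1)$ and $0<\varepsilon\le(1-F)/3$. For the complete graph or the star there is an explicit set $A$ with the following property. Any $1$-copy protocol that estimates $\mathbf a(A)$ to within $\varepsilon$ with probability at least $2/3$, for all states of fidelity at least $F$, uses at least $(1-F)2^n/(1296\,\varepsilon^2)$ copies. Conversely, for every graph, set and state, $\mathcal O(2^n/\varepsilon^2)$ copies suffice with single-qubit Pauli measurements.
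\end{theorem}

The proof, in Appendix~\ref{app:single}, takes $f$ to be the Rudin--Shapiro sign pattern~\cite{Rudin59}.
Together with Theorem~\ref{thm:event}, it separates one copy from two by $\Theta(2^n)$ against $\mathcal O(1)$, for fixed $F\in[1/2,1)$ and small fixed $\varepsilon$.

\section{Summary and outlook}\label{sec:summary}

The fidelity promise of BSQN was introduced to fix signs.
We have shown that, in total variation distance and in the worst case over graphs, it marks a limit of efficient local protocols in general.
For $2/5<F<1/2$, the largest difference in noise that can be hidden from such protocols is exactly $1-2F$.
Bell sampling detects every larger fixed difference at a cost in copies that is independent of the size of the network.

Three questions remain.
First, when neither the number of gates nor the number of jointly measured copies is restricted, we have proved only a linear lower bound on the number of copies. We do not know whether an exponential bound holds there.
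Second, the hiding construction works for all $F<1/2$, but our matching upper bound requires $F>2/5$.
Third, the lower bounds use the structure of the GHZ state, and other connected graphs may have lower thresholds.

\appendix

\section{Proofs of Lemma~\ref{lem:stab} and Theorem~\ref{thm:select}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
All norms in this proof are $\ell_1$ norms. Let
\begin{equation}
\mathbf p=(\mathbf a-\mathbf a')_+,\qquad \mathbf p'=(\mathbf a'-\mathbf a)_+,\qquad \mathbf c=\min(\mathbf a,\mathbf a')-F\mathbf e_0 .
\end{equation}
These vectors are nonnegative.
The first two have disjoint supports and mass $t$ each, and $\mathbf c$ has mass $1-t-F$.
Put $\eta=F-\|\mathbf c\|=t+2F-1\ge0$.
Expanding $(\mathbf a+\mathbf a')*(\mathbf a-\mathbf a')$ gives
\begin{equation}
\mathbf a*\mathbf a-\mathbf a'*\mathbf a'=2\mathbf u+\mathbf v,\qquad
\mathbf u=(F\mathbf e_0+\mathbf c)*(\mathbf p-\mathbf p'),\qquad
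\mathbf v=\mathbf p*\mathbf p-\mathbf p'*\mathbf p' .
\end{equation}
Write $D=\TV(\mathbf a*\mathbf a,\mathbf a'*\mathbf a')$. The triangle inequality gives
\begin{equation}\label{eq:basic}
D\ge\|\mathbf u\|-\tfrac12\|\mathbf v\|,\qquad \|\mathbf u\|\ge2t\eta .
\end{equation}

\emph{Case $t\le F$.}
Define $\mathbf h=F\mathbf p-\mathbf c*\mathbf p'$ and $\mathbf h'=F\mathbf p'-\mathbf c*\mathbf p$. Since convolution is commutative,
\begin{equation}\label{eq:hh}
\mathbf u=\mathbf h-\mathbf h',\qquad F\mathbf v=\mathbf p*\mathbf h-\mathbf p'*\mathbf h' .
\end{equation}
If $h_b>0$, then $p_b>0$, so $p'_b=0$ and $h'_b\le0$. Hence $u_b\ge h_b$.
The entries of $\mathbf u$ sum to zero, so $\|\mathbf h_+\|\le\|\mathbf u_+\|=\|\mathbf u\|/2$.
The entries of $\mathbf h$ sum to $t\eta$, so
\begin{equation}
\|\mathbf h\|=2\|\mathbf h_+\|-t\eta\le\|\mathbf u\|-t\eta .
\end{equation}
By symmetry the same bound holds for $\mathbf h'$. Equation~\eqref{eq:hh} now gives
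\begin{equation}
\tfrac12\|\mathbf v\|\le\frac tF\big(\|\mathbf u\|-t\eta\big)\le\|\mathbf u\|-t\eta ,
\end{equation}
and Eq.~\eqref{eq:basic} yields $D\ge t\eta$.

\emph{Case $t>F$.}
Using $\|\mathbf v\|\le2t^2$ in Eq.~\eqref{eq:basic}, we get $D\ge t(t+4F-2)$.
For $F\ge1/2$ this is at least $t\eta$.
For $2/5<F<1/2$ we have $\eta>3F-1>0$, and so
\begin{equation}
\frac{t+4F-2}{\eta}=1-\frac{1-2F}{\eta}\ge1-\frac{1-2F}{3F-1}=c_F .
\end{equation}
In all cases $D\ge c_Ft\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $\Delta=c_F\varepsilon(\varepsilon+2F-1)$.
For each ordered pair $\mathbf a',\mathbf a''$ in the list, consider the set on which $\mathbf a'*\mathbf a'$ exceeds $\mathbf a''*\mathbf a''$.
There are at most $M^2$ such sets.
Call $\mathbf a'$ \emph{consistent} if, on each of them, the probability under $\mathbf a'*\mathbf a'$ differs from the empirical frequency by less than $\Delta/2$.

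By Lemma~\ref{lem:bell}, Hoeffding's inequality and a union bound, the true diagonal is consistent with probability at least $1-\delta$ after $\mathcal O(\log(2M^2/\delta)/\Delta^2)$ samples.
Output any consistent $\hat{\mathbf a}$.
The set associated with the pair $\hat{\mathbf a},\mathbf a$ shows that $\TV(\hat{\mathbf a}*\hat{\mathbf a},\mathbf a*\mathbf a)<\Delta$.
The function $t(t+2F-1)$ is increasing for $t\ge\varepsilon$, so Lemma~\ref{lem:stab} forces $\TV(\hat{\mathbf a},\mathbf a)<\varepsilon$.

Without a list, use all $2^{2^n}$ subsets of $\mathbb F_2^n$, and take as candidates all probability vectors of fidelity at least $F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:event}}\label{app:event}

For $h(z)=\sum_jh_jz^j$ analytic near the closed unit disc, let $\|h\|_W=\sum_j|h_j|$. Put $u(z)=(1+z)/2$.
We first show that there is a real polynomial $P$ with
\begin{equation}\label{eq:poly}
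\|P(u^2)-u\|_W\le\varepsilon/2 .
\end{equation}

Let $\tau>0$.
On the closed unit disc $\operatorname{Re}u\ge|u|^2$, so $u$ is never a nonzero imaginary number.
Hence $u^2+\tau^2$ avoids $(-\infty,0]$ there, and by compactness also on a disc $|z|\le r$ with $r>1$.
Let $s_\tau=\sqrt{u^2+\tau^2}$, with the principal branch.
By Runge's theorem~\cite{RudinBook}, the square root is a limit of polynomials, uniformly on compact subsets of $\mathbb C\setminus(-\infty,0]$.
By conjugation symmetry, these polynomials can be taken real.
Thus $s_\tau$ is a uniform limit on $|z|\le r$ of real polynomials in $u^2$.
Cauchy's estimates give convergence in $\|\cdot\|_W$.

It remains to show that $g_\tau=s_\tau-u$ satisfies $\|g_\tau\|_W\to0$ as $\tau\to0$.
Hardy's inequality~\cite{Duren70} states that $\sum_j|h_j|/(j+1)\le\pi\|h\|_{L^1}$, where the norm is taken over the unit circle with normalized measure.
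Applied to the derivative $g_\tau'$, it gives
\begin{equation}
\|g_\tau\|_W\le|g_\tau(0)|+\frac\pi2\Big\|\frac u{s_\tau}-1\Big\|_{L^1}.
\end{equation}
The first term tends to zero.
At each point $z\ne-1$ of the circle we have $\operatorname{Re}u>0$, so $u/s_\tau\to1$.
Moreover $|s_\tau|^2=|u-i\tau|\,|u+i\tau|$, and the larger factor is at least $|u|$. Since $|u|\le1$,
\begin{equation}
\Big|\frac u{s_\tau}\Big|^2\le\max_\pm\frac2{|z-(-1\pm2i\tau)|}.
\end{equation}
The integral of $|z-\zeta|^{-3/4}$ over the circle is bounded uniformly in $\zeta\in\mathbb C$.
The functions $u/s_\tau$ are therefore bounded in $L^{3/2}$, and hence uniformly integrable.
By Vitali's theorem they converge to $1$ in $L^1$. This proves Eq.~\eqref{eq:poly}.

If $a_0\ge1/2$, then $\mathbf r=2\mathbf a-\mathbf e_0$ is a probability vector and $\mathbf a=u(\mathbf r)$.
Here polynomials are evaluated with convolution as the product.
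Every polynomial $h$ satisfies $\|h(\mathbf r)\|_1\le\|h\|_W$. Hence
\begin{equation}
\|P(\mathbf a*\mathbf a)-\mathbf a\|_1\le\varepsilon/2 .
\end{equation}
Write $P(w)=\sum_{j=0}^JP_jw^j$. From independent Bell samples $c^{(1)},\dots,c^{(J)}$, form
\begin{equation}
\sum_{j=0}^JP_j\,\mathbf 1_A\big(c^{(1)}+\dots+c^{(j)}\big).
\end{equation}
By Lemma~\ref{lem:bell}, the mean of this variable is within $\varepsilon/2$ of $\mathbf a(A)$.
Its absolute value is at most $L=\sum_j|P_j|$.
By Hoeffding's inequality, the average of $\mathcal O(L^2\varepsilon^{-2}\log(2/\delta))$ independent repetitions has the required accuracy.
Both $J$ and $L$ depend only on $\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

\subsection{Sparse coherences}

For $B\subseteq\mathcal Y$ and $g:B\to\{\pm1\}$, define $O_g$ by the same formula as $O_f$, with $g$ extended by zero.

\begin{lemma}\label{lem:sparse}
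For every $N\ge1$ and every product operator $E$ on $N$ copies,
\begin{equation}
\Tr\big[E\,(I+O_g)^{\otimes N}\big]\le\big(1+2|B|\alpha^n\big)^N\Tr E .
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the entrywise absolute value of $I+O_g$, and let $\Lambda=1+2|B|\alpha^n$.
We claim that
\begin{equation}\label{eq:bilinear}
\Big\langle\bigotimes_i\phi_i\Big|\,K^{\otimes N}\,\Big|\bigotimes_i\psi_i\Big\rangle\le\Lambda^N\prod_i\|\phi_i\|_2\|\psi_i\|_2
\end{equation}
for all entrywise nonnegative vectors $\phi_i,\psi_i\in(\mathbb R^2)^{\otimes N}$.
The lemma follows by decomposing $E$ into rank-one product operators and replacing all entries by their absolute values.

Let $N=1$, and normalize so that $\phi_i=(\cos\theta_i,\sin\theta_i)$ and $\psi_i=(\cos\theta_i',\sin\theta_i')$.
The left-hand side of Eq.~\eqref{eq:bilinear} equals $U+V$, where
\begin{equation}
U=\prod_i\braket{\phi_i}{\psi_i},\qquad
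V=\sum_{x:\,\{x,\bar x\}\in B}\ \prod_i\phi_i(x_i)\psi_i(\bar x_i).
\end{equation}
Clearly $U\le1$. Summing over all $x$ shows that $V\le\prod_i\sin(\theta_i+\theta_i')\le1$.
Hence $(1-U)(1-V)\ge0$, that is, $U+V\le1+UV$.

Put $s_i=|\sin(\theta_i-\theta_i')|$.
Then $\braket{\phi_i}{\psi_i}=\sqrt{1-s_i^2}$, and for either value of $x_i$,
\begin{equation}
\phi_i(x_i)\psi_i(\bar x_i)=\tfrac12\big[\sin(\theta_i+\theta_i')\pm\sin(\theta_i-\theta_i')\big]\le\tfrac12(1+s_i).
\end{equation}
The maximum of $\frac12(1+s)\sqrt{1-s^2}$ on $[0,1]$ is $\alpha$, attained at $s=1/2$.
Each of the $2|B|$ terms of $UV$ is therefore at most $\alpha^n$. This proves the case $N=1$.

For $N>1$, fix the row and column indices of the first $N-1$ copies.
This selects a slice in $\mathbb R^2$ of each $\phi_i$ and each $\psi_i$.
By the case $N=1$, the sum over the indices of the last copy is at most $\Lambda$ times the product of the norms of these $2n$ slices.
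The slice norms of $\phi_i$ form a nonnegative vector in $(\mathbb R^2)^{\otimes(N-1)}$ of norm $\|\phi_i\|_2$, and likewise for $\psi_i$.
Since $K^{\otimes(N-1)}$ has nonnegative entries, induction gives Eq.~\eqref{eq:bilinear}.
\end{proof}

\subsection{A tail bound for one product operator}

We remove from $\omega_f^{\otimes N}$ the terms in which a pair $y$ is repeated:
\begin{equation}
\Omega_f=\frac1{|\mathcal Y|^N}\sum_{y_1,\dots,y_N\text{ distinct}}\ \bigotimes_{j=1}^N\Psi_{y_j,f(y_j)} .
\end{equation}
Then $0\le\Omega_f\le\omega_f^{\otimes N}$, and $\Tr\Omega_f\ge1-\binom N2/|\mathcal Y|\ge1-N^22^{-n}$.

\begin{lemma}\label{lem:tail}
Let $E\ne0$ be a product operator on $N$ copies, and let $W(f)=2^{nN}\Tr(E\Omega_f)/\Tr E$. For uniformly random $f$ and every $\gamma>0$,
\begin{equation}
\Pr[W\ge e^\gamma]\le\exp\Big(-\frac{\gamma^2}{4N^2\alpha^n}\Big).
\end{equation}
\end{lemma}

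\begin{proof}
Put $\beta=N^2\alpha^n$.
Condition on an event $\{f|_B=g\}$, and let $\bar\Psi_y\ge0$ be the conditional mean of $\Psi_{y,f(y)}$.
The values of $f$ at distinct points remain independent, so
\begin{equation}
\E\big[\Omega_f\,\big|\,f|_B=g\big]
=\frac1{|\mathcal Y|^N}\sum_{y_1,\dots,y_N\text{ distinct}}\ \bigotimes_j\bar\Psi_{y_j}
\le\Big(\frac1{|\mathcal Y|}\sum_y\bar\Psi_y\Big)^{\otimes N}
=\Big(\frac{I+O_g}{2^n}\Big)^{\otimes N}.
\end{equation}
The inequality holds because the added terms are positive operators. Lemma~\ref{lem:sparse} gives
\begin{equation}\label{eq:cond}
\E\big[W\,\big|\,f|_B=g\big]\le\exp(2|B|N\alpha^n).
\end{equation}

By its definition, $W$ is a nonnegative linear combination of indicators of events $\{f|_B=g\}$ with $|B|=N$.
A product of such indicators is either zero or another such indicator.
So $W^\ell$ is a nonnegative combination of indicators with $|B|\le\ell N$.
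Applying Eq.~\eqref{eq:cond} to each term gives $\E W^{\ell+1}\le e^{2\ell\beta}\,\E W^\ell$ for all $\ell\ge0$.
Hence $\E W^m\le e^{m(m-1)\beta}$.

Take $m=\lceil\gamma/(2\beta)\rceil$, so that $(m-1)\beta\le\gamma/2$.
Markov's inequality gives $\Pr[W\ge e^\gamma]\le e^{-m\gamma/2}\le e^{-\gamma^2/(4\beta)}$.
\end{proof}

\subsection{From product operators to measurements}

\begin{lemma}\label{lem:meas}
Let $S>0$, and let $\mathcal V$ be a fixed set of at most $e^S$ product operators on $N$ copies. Put $\gamma=\sqrt{8SN^2\alpha^n}$. With probability at least $1-2e^{-S}$ over $f$, the following holds for every measurement $\{E_o\}$ and every $\zeta\ge0$.

Suppose that for each $o$ there is a nonnegative multiple $M_o$ of an element of $\mathcal V$ with $E_o\le M_o$ and $\Tr M_o\le e^\zeta\Tr E_o$. Then the outcome distributions on $\omega_f^{\otimes N}$ and on $\omega_{-f}^{\otimes N}$ are each within total variation distance
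\begin{equation}
\gamma+\zeta+N^22^{-n}
\end{equation}
of the outcome distribution on the maximally mixed state.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail} and a union bound, with probability at least $1-2e^Se^{-2S}$ we have $\Tr(E\Omega_{\pm f})\le e^\gamma2^{-nN}\Tr E$ for all $E\in\mathcal V$.
Assume this, and let $P(o)=\Tr(E_o\omega_f^{\otimes N})$ and $Q(o)=2^{-nN}\Tr E_o$. Then
\begin{equation}
\Tr(E_o\Omega_f)\le P(o),\qquad \Tr(E_o\Omega_f)\le\Tr(M_o\Omega_f)\le e^{\gamma+\zeta}Q(o).
\end{equation}
It follows that
\begin{equation}
1-\TV(P,Q)=\sum_o\min\{P(o),Q(o)\}\ge e^{-\gamma-\zeta}\Tr\Omega_f\ge1-\gamma-\zeta-N^22^{-n}.
\end{equation}
The same argument applies to $-f$.
\end{proof}

The measurement in this lemma may depend on $f$. Only the set $\mathcal V$ must be fixed in advance.

\subsection{Counting effects}

A copy of $\rho_\pm$ can be made from a copy of $\omega_{\pm f}$ using shared randomness.
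The nodes keep the copy with probability $1-2F$, and replace it by $\ket{0^n}$ or by $\ket{1^n}$ with probability $F$ each.
We may therefore regard any protocol for $\rho_\pm$ as acting on $\omega_{\pm f}$.

We may also assume $T\le2^n$, $k\le n$ and $N^2\alpha^n\le1$, since otherwise the relevant bound in Theorem~\ref{thm:hide} exceeds one.
Then $N\le2^n$, and both $2^{-n}$ and $N^22^{-n}$ are at most $N\alpha^{n/2}$.

\emph{Circuit protocols.}
Fix a set of $2^{\mathcal O(n)}$ one- and two-qubit unitaries that approximates every such unitary to within $4^{-n}$ in operator norm.
Replace each gate by its approximation, leaving the decisions of the controller unchanged as functions of the outcomes.
On any input, this changes the output distribution by at most $T4^{-n}\le2^{-n}$ in total variation distance.

The \emph{record} of a run lists the operations applied, the measurement outcomes, and the replacement choice for each copy.
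At most $nT$ qubits are involved, so each step has $2^{\mathcal O(n)}$ possibilities.
There are thus at most $e^S$ records, with $S=C_1nT$ for an absolute constant $C_1\ge3$.
Every operation acts within the nodes, so a record determines an effect that is a product operator on the $N$ copies.
Let $\mathcal V$ be the set of these effects over all records.
It depends on neither the controller, $f$, nor $F$.

Once the random choices of the controller and the replacement choices are fixed, the protocol is a measurement with effects in $\mathcal V$.
Apply Lemma~\ref{lem:meas} with $\zeta=0$ and average over these choices.
The advantage is at most $2(\gamma+N^22^{-n}+2^{-n})=\mathcal O(N\sqrt{nT\alpha^n})$.

\emph{$k$-copy protocols.}
A separable measurement preceded by the random replacement is still separable.
Refining the outcomes cannot decrease the advantage.
We may therefore assume that every effect of the whole protocol has the form
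\begin{equation}
E_o=w_o\bigotimes_{r=1}^R\bigotimes_{i=1}^n\ketbra{\phi_{r,i}},
\end{equation}
with $w_o\ge0$ and unit vectors $\phi_{r,i}\in\mathbb C^D$, where $D=2^k$.

Put $\xi=2^{-n}/(DnR)$, and fix a $\xi$-net of the unit sphere of $\mathbb C^D$ with at most $(3/\xi)^{2D}$ points.
If $\chi$ is a net point with $\|\phi-\chi\|_2\le\xi$, then
\begin{equation}
\ketbra\phi\le\ketbra\chi+\xi I,\qquad \Tr(\ketbra\chi+\xi I)=1+\xi D .
\end{equation}
Let $\mathcal V$ consist of all tensor products of $nR$ operators $\ketbra\chi+\xi I$, with each $\chi$ in the net.
Then $|\mathcal V|\le(3/\xi)^{2DnR}\le e^S$, with $S=C_22^kn^2R$ for an absolute constant $C_2\ge3$.
Since $(1+\xi D)^{nR}\le\exp(2^{-n})$, Lemma~\ref{lem:meas} applies with $\zeta=2^{-n}$.
Each of the two outcome distributions is therefore within
\begin{equation}\label{eq:mixed}
\mathcal O\big(n\sqrt{2^kN^3\alpha^n}\big)
\end{equation}
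of the one obtained when $\omega_{\pm f}$ is replaced by $I/2^n$. The triangle inequality bounds the advantage.

\emph{Choice of $f$.}
There are at most $4^n$ relevant pairs $(N,T)$ and at most $4^n$ relevant pairs $(k,R)$.
In each case $S\ge3n$.
The probability that some application of Lemma~\ref{lem:meas} fails is at most $2\cdot4^n\cdot2e^{-3n}\le4\cdot5^{-n}$. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $m=|\mathcal Y|=2^{n-1}$.
At least half of the $2^m$ functions $f$ satisfy all the conclusions of Appendix~\ref{app:hide}.
By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ functions.
A greedy choice thus gives a family $\mathcal F$ of at least $e^{m/8}/2$ such functions, any two of which differ at $m/4$ points or more.
The diagonals of the corresponding states $\rho_+$ are pairwise at distance at least $(1-2F)/4>2\varepsilon$.
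The learner therefore identifies a uniformly random $f\in\mathcal F$ with probability at least $2/3$.
By Fano's inequality, the mutual information between $f$ and the outcomes is $\Omega(2^n)$.

Consider one round, after any history.
Let $P_f$ be its outcome distribution, and let $Q$ be the distribution when $\omega_f$ is replaced by $I/2^n$.
Equation~\eqref{eq:mixed} with $N=k$ gives
\begin{equation}
\TV(P_f,Q)\le\vartheta,\qquad \vartheta=\mathcal O\big(n\sqrt{2^kk^3\alpha^n}\big).
\end{equation}
Also $P_f\le2^kQ$, because $\omega_f\le2I/2^n$.
For $x\ge1$ we have $x\ln x\le(x-1)(1+\ln x)$.
Keeping only the outcomes with $P_f>Q$, we obtain $D_{\mathrm{KL}}(P_f\|Q)\le(1+k)\vartheta$.

By the chain rule, the distribution of the full sequence of outcomes has relative entropy at most $R(1+k)\vartheta\le2N\vartheta$ with respect to a distribution that does not depend on $f$.
This bounds the mutual information, so $N=\Omega(2^n/\vartheta)$.
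For $k\le n/2$ we have $\vartheta=\mathcal O\big(n^{5/2}(\sqrt2\,\alpha)^{n/2}\big)$.
Since $2(\sqrt2\,\alpha)^{-1/2}>2.086$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\emph{Lower bound.}
Represent each $y\in\mathcal Y$ by its string with $x_n=0$, and set
\begin{equation}
f(y)=(-1)^{x_1x_2+x_2x_3+\dots+x_{n-2}x_{n-1}},\qquad A=A_f .
\end{equation}
Let $\phi=\bigotimes_i\phi_i$ be a product of single-qubit unit vectors.
Write $\phi_i(x)^*\phi_i(\bar x)=r_iv_i(x)$, with $r_i=|\phi_i(0)\phi_i(1)|\le1/2$ and $|v_i(x)|=1$.
The terms $x$ and $\bar x$ of $\mel\phi{O_f}\phi$ are complex conjugates. Hence
\begin{equation}
|\mel\phi{O_f}\phi|\le2^{1-n}\,\big|\mathbf 1^TV_1HV_2H\cdots HV_{n-1}\mathbf 1\big|,
\end{equation}
where $V_i=\operatorname{diag}(v_i(0),v_i(1))$, $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $\mathbf 1=(1,1)^T$.
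Each $V_i$ is unitary, and each of the $n-2$ factors $H$ has norm $\sqrt2$. Therefore
\begin{equation}\label{eq:RS}
|\mel\phi{O_f}\phi|\le2^{1-n/2}\le\tfrac12 .
\end{equation}

Put $\lambda=3\varepsilon/(1-F)\le1$, and consider the two states $F\Psi_{y_0,+}+(1-F)(I\pm\lambda O_f)/2^n$.
Both have fidelity at least $F$.
Their values of $\mathbf a(A)$ differ by $3\varepsilon$, so the protocol has advantage at least $1/3$ on them.

Refine the measurement in any round into effects $w_o\ketbra{\phi_o}$, where the $\phi_o$ are product unit vectors and $\sum_ow_o=2^n$.
Let $P_\pm$ be the two outcome distributions.
Equation~\eqref{eq:RS} gives
\begin{equation}
P_-(o)\ge\tfrac12(1-F)w_o2^{-n},\qquad |P_+(o)-P_-(o)|\le4\lambda\,2^{-n/2}(1-F)w_o2^{-n}.
\end{equation}
Consequently
\begin{equation}
D_{\mathrm{KL}}(P_+\|P_-)\le\sum_o\frac{(P_+(o)-P_-(o))^2}{P_-(o)}\le\frac{32(1-F)\lambda^2}{2^n}=\frac{288\,\varepsilon^2}{(1-F)2^n}.
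\end{equation}
By Pinsker's inequality, advantage $1/3$ requires total relative entropy at least $2/9$.
The chain rule gives $N\ge(1-F)2^n/(1296\,\varepsilon^2)$.

\emph{Upper bound.}
We use importance sampling as in Refs.~\cite{Flammia11,daSilva11}.
For $s\in\mathbb F_2^n$ let $S^s=\prod_vS_v^{s_v}$ and $\kappa_s=2^{-n}\sum_{b\in A}(-1)^{s\cdot b}$.
Then $\mathbf a(A)=\sum_s\kappa_s\Tr(\rho S^s)$.
By Parseval's identity and the Cauchy--Schwarz inequality, $L=\sum_s|\kappa_s|\le2^{n/2}$.
For nonempty $A$, choose $s$ with probability $|\kappa_s|/L$, measure $S^s$ qubit by qubit, and multiply the outcome by $L\operatorname{sgn}\kappa_s$.
This estimator is unbiased and bounded by $2^{n/2}$, so $\mathcal O(2^n/\varepsilon^2)$ repetitions suffice. \qed

\end{document}
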